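# A Short Proof of the Ayano–Suzuki Theorem on d-Asymptotics for Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Ayano and Suzuki found conditions under which no classifier can tell apart two normal populations with unequal variance-covariance matrices as the dimension grows. We prove their theorem by completing one square. The square shows that one density is everywhere at least $c$ times the other, with $c$ tending to 1, so every rule errs with probability at least $c/2$. The proof needs no optimal classifier, no inequality between divergences, and no evaluation of an integral. It also gives a bound for each fixed dimension and shows that part of the hypotheses is unnecessary.

***key words:*** *discriminant analysis, misclassification rate, d-asymptotics, density ratio.*

## 1. Introduction

Measuring more variables does not always make two populations distinguishable. If they differ too little, the best classifier is hardly better than tossing a coin. This letter gives an elementary proof of a theorem of this kind for normal populations.

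For each dimension $d$ take two equally likely populations $\mathcal{N}_d(\alpha,A)$ and $\mathcal{N}_d(\beta,B)$, with $A$ and $B$ positive definite, and write $f_\alpha$ and $f_\beta$ for their densities. A rule is a measurable set $G\subset\mathbb{R}^d$, consisting of the observations assigned to the second population. Its misclassification rate is

$$R(G)=\frac12\int_G f_\alpha(x)\,dx+\frac12\int_{\mathbb{R}^d\setminus G}f_\beta(x)\,dx .$$

A classifier $\hat G$ chooses a rule from training data, and $\mathbf{E}[R(\hat G)]$ is its rate averaged over those data.

Ingster et al. [7] studied when this rate must tend to $1/2$ in the case $A=B$. Ayano and Suzuki [3] gave a sufficient condition for $A\ne B$. They compare the optimal region with balls, reduce the problem to the normal measure of a thin shell, and bound that measure using the volume of a ball and Stirling's formula. The shortest alternative known to us goes through the total variation distance. One bounds it by the Kullback–Leibler divergence, using Pinsker's inequality, or by the Hellinger distance, and then computes that quantity for two normal laws. Devroye et al. [5, Propositions 2.1 and 2.2] record both bounds. Each requires a comparison inequality and a Gaussian integral.

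We observe that both steps can be omitted, because the hypotheses of [3] control the ratio $f_\alpha/f_\beta$ at every point. The ingredients are not new. That a pointwise lower bound forces two laws to overlap is the idea behind Doeblin's minorization and the separation distance of Aldous and Diaconis [1]. Dominating a normal density by a multiple of a wider one is standard in rejection sampling. The best constant in one dimension appears, for example, in Flamich et al. [6, Appendix F.2], and Corenflos and Särkkä [4, Section 4] combine such domination with a coupling to bound the total variation distance. The completed square itself occurs in [3], in the description of the optimal region. Our contribution is to notice that discarding this square already proves the theorem. None of the cited results is used in the proof.

Below, $|M|$ and $M^T$ are the determinant and transpose of a matrix $M$, and $I_d$ is the identity matrix. The parameters $\alpha,\beta,A,B$ and all quantities derived from them depend on $d$, which is suppressed in the notation.

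## 2. Main Result

The theorem is stated in the coordinates of [3]. Put $W=QA^{-1/2}$, where $Q$ is an orthogonal matrix diagonalizing $A^{-1/2}BA^{-1/2}$, so that

$$WAW^T=I_d,\qquad WBW^T=\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d).$$

Any other $W$ with these two properties serves equally well. Write $\gamma=(\gamma_1,\dots,\gamma_d)^T=W(\beta-\alpha)$, $\epsilon=\min_i(1-\lambda_i^{-1})$ and $\delta=\max_i(\lambda_i-1)$.

**Theorem** (Ayano and Suzuki [3]). *Suppose that*

*[I] $\lambda_i>1$ for all $i$ and $d$, and $1/\epsilon-1/\delta$ is bounded above uniformly in $d$;*

*[II]* $\displaystyle S:=\sum_{i=1}^d(\lambda_i-1)\to0$ *as* $d\to\infty$;

*[III]* $\displaystyle U:=\sum_{i=1}^d\Big(\frac{\gamma_i}{\lambda_i-1}\Big)^2\to0$ *as* $d\to\infty$.

*Then, with the infimum taken over all classifiers,*

$$\lim_{d\to\infty}\inf_{\hat G}\mathbf{E}[R(\hat G)]=\frac12 .$$

*Proof.* Let $x\in\mathbb{R}^d$ and $y=W(x-\alpha)$, so that $W(x-\beta)=y-\gamma$. Substituting $A^{-1}=W^TW$, $B^{-1}=W^T\Lambda^{-1}W$ and $|B|/|A|=\prod_i\lambda_i$ into the normal densities and completing the square gives

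$$\begin{aligned}
2\log\frac{f_\alpha(x)}{f_\beta(x)}
&=\sum_{i=1}^d\left\{\log\lambda_i+\frac{(y_i-\gamma_i)^2}{\lambda_i}-y_i^2\right\}\\
&=\sum_{i=1}^d\left\{\log\lambda_i+\frac{\gamma_i^2}{\lambda_i-1}-\frac{\big((\lambda_i-1)y_i+\gamma_i\big)^2}{\lambda_i(\lambda_i-1)}\right\}\\
&\le S+SU .
\end{aligned}$$

In the last step we used $\log\lambda_i\le\lambda_i-1$ for the first term and $0<\lambda_i-1\le S$ for the second, and we dropped the third since $\lambda_i>1$.

Thus $f_\beta\ge cf_\alpha$ everywhere, where $c=e^{-S(1+U)/2}\le1$. Every rule $G$ therefore satisfies

$$R(G)\ge\frac c2\int_G f_\alpha(x)\,dx+\frac c2\int_{\mathbb{R}^d\setminus G}f_\alpha(x)\,dx=\frac c2 .$$

This applies to $\hat G$ whatever the training data are, and the constant rule $G=\emptyset$ has rate $1/2$. Hence

$$\frac12\,e^{-S(1+U)/2}\le\inf_{\hat G}\mathbf{E}[R(\hat G)]\le\frac12 . \tag{1}$$

By [II] and [III], the left side tends to $1/2$. □

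## 3. Conclusion

The theorem of [3] follows from one quadratic identity, the inequality $\log t\le t-1$, and the fact that a density has total mass one. The argument proves slightly more than the theorem states. Inequality (1) holds in every dimension in which all $\lambda_i>1$, and shows that no classifier improves on guessing by more than $S(1+U)/4$. In particular, the bound on $1/\epsilon-1/\delta$ can be deleted from [I], and in [III] it is enough that $U$ stay bounded.

The argument does rely on the assumption $\lambda_i>1$ made in [3], since $f_\alpha/f_\beta$ is unbounded if some $\lambda_i<1$. The divergence method reaches further: the weaker condition $\sum_i\{(\lambda_i-1)^2+\gamma_i^2\}\to0$ is sufficient by [5, Proposition 2.1], and it is necessary by [2, Theorem 1.8].
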